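# Switching Bounds for Reinforcement Learning with Policy Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning with policy advice, an agent competes with the best of $m$ given policies. Only the best policy needs a bounded bias span, so the others may look good for a long time and then collapse. We ask how often the agent must change policy to withstand this. Regret $\widetilde O(T^{1/(2-2^{-q})})$ is attainable if and only if the agent may switch at least $(m-1)(q+1)+1$ times, which is $m-1$ more than in a stochastic bandit. Our algorithm reaches this threshold by using the excess reward of misleading policies to skip later tests. If regret must instead be small on every time window, this is impossible, and the exact threshold becomes $(m-1)(q+1)+\min\{q,\lfloor\log_2 m\rfloor\}$. All bounds are independent of the state and action spaces.

## 1 Introduction

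Consider an agent placed in an unknown Markov decision process (MDP) with $m$ policies, such as controllers built for earlier tasks. Azar, Lazaric and Brunskill [4] showed that their algorithm RLPA has regret $\widetilde O(\sqrt{mT})$ relative to the best of them. Their bound involves the span of the best policy alone. Any other policy may produce rewards that say nothing about its future. RLPA copes by abandoning a policy that contradicts its own record, and it starts each policy $O(\log T)$ times.

This protection depends on being able to change policy, and each change may mean redeploying a controller or replacing an advisor. We therefore ask: *how many switches does it cost to assume nothing about the spans of the other policies?*

For stochastic bandits, Simchi-Levi and Xu [13] showed that the optimal regret exponent under a switching budget moves down the sequence

$$\alpha_q=\frac1{2-2^{-q}},\qquad (\alpha_0,\alpha_1,\alpha_2,\alpha_3,\dots)=\left(1,\tfrac23,\tfrac47,\tfrac8{15},\dots\right).$$

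Their algorithm permanently drops an arm that is beaten by another. With policy advice this is unsafe, because the winner may later collapse. For adversarial bandits, on the other hand, every constant budget gives essentially linear regret [2].

We determine the exact thresholds for policy advice, both for the regret of [4] and for the largest regret on a time window.

| Setting | Switches needed and sufficient for $\widetilde O(T^{\alpha_q})$, $q\ge1$ |
|---|---|
| Stochastic bandit [13] | $(m-1)q+1$ |
| Policy advice, regret | $S_q=(m-1)(q+1)+1$ |
| Policy advice, window regret | $S_q^{\rm w}=(m-1)(q+1)+\min\{q,\lfloor\log_2m\rfloor\}$ |

With four policies and ten switches, for example, the three optimal rates are $T^{8/15}$, $T^{4/7}$ and $T^{2/3}$.

The last two rows differ because a policy that poses as better than the best one has to pay the agent while it does so. Our algorithm records these payments and spends them to avoid switches. Window regret does not allow early gains to offset later losses.

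## 2 Preliminaries

In each step of an MDP, the state and action determine the joint law of a reward in $[0,1]$ and the next state. The agent receives policies $\Pi=\{\pi_1,\dots,\pi_m\}$ with $m\ge2$. We write $\mu^\pi(s)$ for the average reward of $\pi$ from state $s$, and we use the assumption of [4].

**Assumption 1.** Some $\pi^+\in\Pi$ is unichain, and its average reward satisfies $\mu^+\ge\mu^\pi(s)$ for all $\pi\in\Pi$ and all $s$. Its bias $\lambda$, which solves
$$\lambda(s)+\mu^+=\mathbb E[r+\lambda(s')\mid s,\pi^+(s)],$$
has span $\sup\lambda-\inf\lambda\le H$.

A *learner* chooses a policy from $\Pi$ at each step and takes its action. It knows $H$ and the horizon $T\ge2$, observes states and rewards, and may randomize. A *switch* is a step whose policy differs from that of the preceding step. The learner has *budget* $S$ if it makes at most $S$ switches on every trajectory.

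The *regret* and the *window regret* are

$$\Delta=\sum_{t=1}^T(\mu^+-r_t),\qquad \Delta^{\rm w}=\max_{0\le t_1\le t_2\le T}\ \sum_{t_1<t\le t_2}(\mu^+-r_t).$$

For a confidence parameter $\delta\in(0,1)$, put

$$h=\lfloor H\rfloor+1,\qquad \Lambda=\log(2T^2/\delta),\qquad c=6\sqrt{h\Lambda}.$$

## 3 Algorithm

Fix $q\ge1$. If $T\le mc^2$, our upper bounds exceed $T$ and the learner need not switch at all. Otherwise define

$$B=c^2\Big(\frac{T}{mc^2}\Big)^{\alpha_q},\qquad n_1=B,\qquad n_{k+1}=\frac{B\sqrt{n_k}}{c}.\tag{1}$$

Then $n_k=c^2(B/c^2)^{2-2^{1-k}}$ increases with $k$, and $n_{q+1}=T/m$.

Each policy carries an interval $I(\pi)=[L(\pi),U(\pi)]$, initially $[0,1]$. A *run* executes one policy for consecutive steps. After the $\ell$-th step of a run, with $\bar r_\ell$ the average reward of the run so far, we update

$$I(\pi)\leftarrow I(\pi)\cap\Big[\bar r_\ell-\frac{c}{2\sqrt\ell},\ \bar r_\ell+\frac{c}{2\sqrt\ell}\Big].\tag{2}$$

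A policy is *discarded* when its interval becomes empty and is *active* until then. We write $U^*$ for the current maximum of $U$ over active policies.

**Algorithm 1: Policy advice with credit**

1. Set $b(\pi)=B$ for all $\pi$. Initially there is no previous policy $\pi'$.
2. While steps remain and some policy is active, perform an *episode*:
   - (a) Select an active $\pi$ with $U(\pi)=U^*$.
   - (b) Let the *rank* of the episode be the largest $k\in\{0,\dots,q\}$ with $n_{k+1}|I(\pi)|\le b(\pi)$.
   - (c) If $k=q$, set $a=\infty$. Otherwise set $a=m\,b(\pi)$ if this is the first episode of rank $k$, and $a=b(\pi)$ if it is not.
   - (d) Set $d=(L(\pi)-U(\pi'))^+$ if $\pi'$ exists and is active, and $d=0$ otherwise.
   - (e) Run $\pi$ until it is discarded or the run length $\ell$ satisfies $\ell\,(U^*-U(\pi))>a$.
   - (f) If $\pi'$ exists, set $b(\pi')=B+d\ell/m$. Then set $\pi'=\pi$.
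3. If all policies are discarded, keep the last one until time $T$.

The algorithm selects optimistically and then stays with its choice until the apparent loss exceeds the allowance $a$.

We call $d\ell$ in step (f) the *credit* of $\pi'$. It is positive only if the successor of $\pi'$ looked strictly better. If $\pi'$ is ever selected again, that successor must have been misleading, and its episode paid roughly $d$ per step above $\mu^+$. This surplus can finance a longer run of $\pi'$.

## 4 Regret Analysis

We begin with a confidence bound for the best policy.

**Lemma 1.** With probability at least $1-\delta$, we have $\mu^+\in I(\pi^+)$ at all times.

*Proof.* Suppose $\pi^+$ is followed for $\ell$ steps from any state. We claim that $|\sum(r_t-\mu^+)|\le3\sqrt{h\ell\Lambda}$ except with probability $\delta/T^2$. This is immediate if $\ell<h$.

Otherwise cut the steps into at most $2\ell/h$ blocks of length at most $h$. For each block consider
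$$\sum_{t\in\text{block}}(r_t-\mu^+)+\lambda(s_{\rm end})-\lambda(s_{\rm start}).$$
These are martingale differences with conditional range at most $2h$. By the Azuma–Hoeffding inequality, their sum is at most $2\sqrt{h\ell\Lambda}$ in absolute value, except with probability $2e^{-\Lambda}=\delta/T^2$. The bias terms telescope to at most $H\le\sqrt{h\ell\Lambda}$ in absolute value. This proves the claim.

For a fixed starting time and length, couple the learner with one that follows $\pi^+$ from that time on. The claim then bounds the probability that the learner plays $\pi^+$ throughout these steps and sees a larger deviation. A union bound over at most $T^2$ pairs completes the proof. ∎

The next two lemmas hold for every reward sequence. Call an episode *interrupted* if it ends through the inequality in (e), with its policy still active. Every episode that is not the last one of its policy is interrupted.

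**Lemma 2.** The ranks of the episodes of each policy strictly increase. If the first episode of rank $k$ is interrupted, its length exceeds $mn_{k+1}$.

*Proof.* Consider an interrupted episode of rank $k$ and length $\ell$, and let $w=|I(\pi)|$ at its start. Necessarily $k<q$. Intervals only shrink and $U(\pi)=U^*$ initially, so $U^*-U(\pi)\le w$ throughout. Hence
$$\ell w>a\ge b(\pi)\ge n_{k+1}w,$$
which gives $\ell>n_{k+1}$. If $a=m\,b(\pi)$, it gives $\ell>mn_{k+1}$.

After the episode, (2) yields $|I(\pi)|\le c/\sqrt{n_{k+1}}=B/n_{k+2}$. Since $b(\pi)\ge B$ always, the next episode of $\pi$ has rank at least $k+1$. ∎

Lemma 2 allows $m(q+1)$ episodes. The credit saves one for each intermediate rank.

**Lemma 3.** Algorithm 1 makes at most $S_q$ switches.

*Proof.* Fix $1\le k\le q-1$. We first show:

$(\ast)$ Some policy has no episode of rank $k$, or the last episode of some policy has rank $k$.

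Suppose instead that every policy has an episode of rank $k$ that is not its last. Let $E$ be the first episode of rank $k$, and let $\pi$ be its policy. By Lemma 2, all earlier episodes have rank below $k$. No policy is discarded before $E$, since each still has an episode to come. The very first episode has rank $0$, so $E$ has a predecessor $E'$, with policy $\pi'$. Both $E'$ and $E$ are interrupted.

At the start of $E$ we have $b(\pi)=B$. Indeed, a positive credit would mean that some policy had its whole interval above $U(\pi)$. That policy is still active, so $\pi$ would not have been selected. Therefore $|I(\pi)|\le B/n_{k+1}$.

Let $g=U(\pi)-U(\pi')$ at the start of $E$. Since $E'$ was interrupted, $g>0$ and the length of $E'$ exceeds $B/g$. Thus
$$|I(\pi')|\le c\sqrt{g/B}.\tag{3}$$

Step (d) of $E$ gives $d\ge(g-B/n_{k+1})^+$, and $E$ lasts more than $mn_{k+1}$ steps by Lemma 2. After $E$, therefore,
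$$b(\pi')\ge B+n_{k+1}d\ge\max\{B,n_{k+1}g\}\ge\sqrt{Bn_{k+1}g}.\tag{4}$$

Combining (1), (3) and (4),
$$n_{k+2}|I(\pi')|\le\sqrt{Bn_{k+1}g}\le b(\pi').$$
So the next episode of $\pi'$ has rank above $k$, while $E'$ had rank below $k$. Then $\pi'$ has no episode of rank $k$, a contradiction. This proves $(\ast)$.

Each episode occupies a distinct pair (policy, rank), and there are $m(q+1)$ such pairs. For each $1\le k\le q-1$, statement $(\ast)$ supplies an unoccupied pair. It is either some $(\pi,k)$, or $(\pi,q)$ for a policy whose last rank is $k$. Different values of $k$ supply different pairs. Hence there are at most $m(q+1)-(q-1)=S_q+1$ episodes. ∎

### 4.1 Upper Bound on the Regret

**Theorem 1.** Algorithm 1 has budget $S_q$. Under Assumption 1, with probability at least $1-\delta$,
$$\Delta\le48\,q\,(mh\Lambda)^{1-\alpha_q}\,T^{\alpha_q}.$$

*Proof.* The budget is Lemma 3. Work on the event of Lemma 1. Let $U_t^*$ be the value of $U^*$ just before step $t$, and let $U_t$ be the upper endpoint, at the same moment, of the policy played at step $t$. Then
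$$\mu^+-r_t=(U_t-r_t)+(U_t^*-U_t)-(U_t^*-\mu^+),\tag{5}$$
and $U_t^*\ge\mu^+$.

*First term.* In an episode of length $\ell$, choose $y$ in the policy's interval just before the last step. Then $y$ lies in all its earlier intervals. At the $j$-th step, $U_t-y\le c/\sqrt{j-1}$ if $j\ge2$, and $U_t-y\le1$ if $j=1$. Also, (2) gives $\sum(y-r_t)\le\frac c2\sqrt{\ell-1}+1$. Thus the episode contributes at most $2+\frac52c\sqrt\ell\le3c\sqrt\ell$. By Cauchy–Schwarz, all episodes together contribute at most $3c\sqrt{m(q+1)T}$.

*Second term.* Within an episode, $U_t^*-U_t$ starts at zero and does not decrease. The stopping inequality was false before the last step, so an episode of rank below $q$ contributes at most $a$. An episode of rank $q$ and initial width $w$ contributes at most $\ell w\le m\,b(\pi)\ell/T$.

Write $b(\pi)=B+\kappa/m$, where $\kappa$ is the credit held at the start of the episode. The contribution is at most $\kappa$ plus one of the following:

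- $mB$, for the first episode of each rank below $q$;
- $B$, for each of the at most $mq$ other episodes of rank below $q$;
- $mB\ell/T$, for an episode of rank $q$.

The total is at most $(2q+1)mB+\sum\kappa$.

*Third term.* Suppose $\pi'$ starts an episode with credit $\kappa=d\ell>0$, created by an episode $E$ of some policy $\pi$. The interval of $\pi'$ has not changed since $E$ began. As $\pi'$ is now selected, $U(\pi')\ge\mu^+$. Throughout $E$, the value $U^*_t$ was at least the initial lower endpoint of $\pi$, which equals $U(\pi')+d$. Hence
$$\sum_{t\in E}(U_t^*-\mu^+)\ge\kappa.$$
Each episode creates one credit, which is used at most once. The third term of (5) therefore cancels $\sum\kappa$.

Finally, $c\sqrt{mT}\le mB$ by (1), so
$$\Delta\le\big(2q+1+3\sqrt{q+1}\big)mB\le8q\,mB\le48\,q\,(mh\Lambda)^{1-\alpha_q}T^{\alpha_q}.\qquad∎$$

Taking $q=\lceil\log_2\log_2T\rceil$ gives regret $\widetilde O(\sqrt{mhT})$ with $O(m\log\log T)$ switches, compared with the $O(m\log T)$ episodes of RLPA. If no span bound is available, one can substitute a growing guess $f(T)$ as in [4]. The budget still holds surely, and the regret bound holds once the guess is large enough. Unlike RLPA, our algorithm needs to know $T$.

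### 4.2 Upper Bound on the Window Regret

The cancellation above combines different parts of the trajectory. For window regret we use a recursion without credit.

**Algorithm 2.** Call $\mathrm{Test}(\Pi,0)$ and stop at time $T$. If the call returns earlier, keep the last policy. The procedure $\mathrm{Test}(G,k)$ is as follows.

1. Run each policy of $G$ in turn, beginning with the current policy if it belongs to $G$. A run ends when its policy is discarded or, if $k<q$, after $\lceil n_{k+1}\rceil$ steps.
2. Group the active policies of $G$ by the connected components of the union of their intervals. Call $\mathrm{Test}(G',k+1)$ on each group $G'$, from the highest component to the lowest.

A call returns only when all its policies have been discarded.

**Theorem 2.** Algorithm 2 has budget $S_q^{\rm w}$. Under Assumption 1, with probability at least $1-\delta$,
$$\Delta^{\rm w}\le48\,q\,m\,(mh\Lambda)^{1-\alpha_q}\,T^{\alpha_q}.$$

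*Proof.* Put $g=|G|$ and $r=q-k$. We show by induction on $r$ that a call contains at most
$$g(r+1)-\big(r-\lfloor\log_2g\rfloor\big)^+\tag{6}$$
maximal stretches of a single policy. Step 1 uses at most $g$. This settles the case $r=0$, and also the case where time runs out before step 2. Otherwise there are three possibilities.

- Step 1 discards a policy. The total is then at most $g+(g-1)r=g(r+1)-r$.
- All policies survive and form one group. The subcall continues the current stretch, so the total is at most $g-1+gr-(r-1-\lfloor\log_2g\rfloor)^+$.
- All policies survive and form several groups. One group has at most $g/2$ members, so the total is at most $g+gr-(r-\lfloor\log_2g\rfloor)^+$.

Each bound is at most (6). For the initial call, (6) equals $S_q^{\rm w}+1$.

Now work on the event of Lemma 1. At the start of a call of depth $k$, let $J$ be the union of the intervals of $G$. It is an interval, with $|J|=1$ if $k=0$ and $|J|\le mc/\sqrt{n_k}$ otherwise. In both cases $|J|\le mB/n_{k+1}$. By induction on the depth, every active policy outside $G$ has its interval below $J$. Hence $\mu^+\le\max J$.

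In a run of length $\ell$ within this call, choose $y$ in the policy's interval just before the last step. Then $\mu^+-y\le|J|$. By (2), each of the first $\ell-1$ partial sums of $y-r_t$ is at most $\frac c2\sqrt\ell$ in absolute value. Every window inside the run therefore has regret at most $\ell|J|+c\sqrt\ell+1$.

There are at most $m$ runs at each depth. The terms $\ell|J|$ total at most $2m^2B$ at each depth below $q$, and at most $m^2B$ at depth $q$. Summing over all runs,
$$\Delta^{\rm w}\le(2q+1)m^2B+2c\sqrt{m(q+1)T}\le8q\,m^2B.\qquad∎$$

Suppose that every policy has constant average reward and span at most $H$. Then, with high probability, no policy is discarded. Algorithm 2 makes at most $m-1$ switches at each depth below $q$ and one at depth $q$, which recovers the bandit count $(m-1)q+1$. The extra switches proved necessary below are thus caused by the spans of the suboptimal policies.

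### 4.3 Lower Bounds

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $q\ge0$, $K=m(q+2)$ and $T\ge K^Ch$. For every learner with budget $S$, each statement below holds on some finite MDP satisfying Assumption 1.

- (i) If $S<S_{q+1}$, then $\mathbb E\Delta\ge K^{-C}h^{1-\alpha_q}T^{\alpha_q}$.
- (ii) If $S<S^{\rm w}_{q+1}$, then $\mathbb E\Delta^{\rm w}\ge K^{-C}h^{1-\alpha_q}T^{\alpha_q}$.
- (iii) If $q\ge1$ and $S\le S_q$, then $\mathbb E\Delta\ge(q+2)^{-C}(mh)^{1-\alpha_q}T^{\alpha_q}$.

We first reduce to a game of $N=\lfloor T/h\rfloor$ *draws*. At draw $n$ the learner picks an index $i_n\in\{1,\dots,m\}$ and receives $y_n\sim\mathrm{Bernoulli}(\theta_n)$. A *rule* specifies $\theta_n$ as a function of $i_1,\dots,i_n$. The rule is *$(j,\nu)$-honest* if $\theta_n=\nu$ whenever $i_n=j$. For an honest rule, both regrets are defined from the terms $\nu-y_n$.

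**Lemma 4.** Suppose every strategy with budget $S$ has expected regret at least $R$ under some honest rule. Then every learner with budget $S$ has expected regret at least $h(R-2S-1)$ on some finite MDP satisfying Assumption 1. The same holds for window regret.

*Proof.* Given a $(j,\nu)$-honest rule, build an MDP with actions $1,\dots,m$, where $\pi_i$ always takes action $i$. For the first $T$ steps, the state is the history of actions and rewards. A new draw occurs at step 1, at every switch, and whenever the previous draw is $h$ steps old. Its outcome is paid at every step until the next draw. After step $T$ the process enters an absorbing state, where action $j$ has mean reward $\nu$ and the other actions pay zero.

Every policy is unichain, and $\pi_j$ is best with $\mu^+=\nu$. Its bias is $u(y-\nu)$ if the current draw belongs to $j$, has outcome $y$ and has $u\le h-1$ payments left. Elsewhere its bias is zero. Its span is therefore at most $h-1\le H$.

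The states reveal only the history, so a learner induces a strategy with budget $S$ for the first $N$ draws, and this strategy does not depend on the rule. At most $S$ of these draws last fewer than $h$ steps, and at most $(S+1)h$ steps follow them. Either regret in the MDP is thus at least $h$ times its counterpart in the game, minus $(2S+1)h$. ∎

**Lemma 5.** Fix a strategy, a rule, an index $j$ and $\nu\in[\frac14,\frac34]$. Let $P_0$ be the law of the game under this rule. Let $P_1$ be the law when the mean of every draw of $j$ is replaced by $\nu$. Suppose an event $A$ is determined at a stopping time $\tau\le N$, and that on $A$ the original means satisfy
$$\sum_{n\le\tau:\ i_n=j}(\theta_n-\nu)^2\le\frac1{16}.$$
Then $P_1(A)\ge P_0(A)^2/2$.

*Proof.* Let $Z_n=dP_0/dP_1$ on the first $n$ draws, and let $\chi_n=\mathbf 1\{i_n=j\}(\theta_n-\nu)^2/(\nu(1-\nu))$. Under $P_1$, the process $Z_n^2/\prod_{l\le n}(1+\chi_l)$ is a martingale with mean one. On $A$, the product at time $\tau$ is at most $e^{1/3}<2$. By optional stopping and Cauchy–Schwarz,
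$$P_0(A)^2\le\mathbb E_1[Z_\tau^2\mathbf 1_A]\,P_1(A)\le2P_1(A).\qquad∎$$

We also use the classical bandit bound. For $N\ge m$, every strategy has expected regret at least $\sqrt{mN}/20$ against the best mean on some $m$-armed Bernoulli bandit [3, Theorem 5.1 and its proof]. Such a bandit is an honest rule.

*Proof of Theorem 3.* We prove the bounds in the game, with $T$ replaced by $N$ and $h$ by $1$. Lemma 4 then transfers them. Its subtracted term is negligible for large $C$, because $S<K$ and $N^{\alpha_q}\ge\sqrt N$.

**Parameters for (i) and (ii).** Let $p=1$ in case (i), and $p=\min\{q+1,\lfloor\log_2m\rfloor\}$ in case (ii). In both cases
$$S<(m-1)(q+2)+p.\tag{7}$$
Set
$$\rho=\frac1{2K^4},\qquad\varepsilon_0=\frac\rho{16},\qquad z=(\varepsilon_0^2N)^{\alpha_q},\qquad\beta=\frac z{\varepsilon_0},\qquad D=\frac\beta{128K}.$$
Then $\varepsilon_0N^{\alpha_q}/(128K)\le D\le N/128$, and $D\ge2$ for large $C$.

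If $z^{2^{-q}}<3$, then $N^{\alpha_q}\le\sqrt{3N}/\varepsilon_0$ and the classical bound suffices. Assume from now on that $z^{2^{-q}}\ge3$. It is enough to force expected regret $\rho D/2$.

Put $\varepsilon_k=z^{2^{-k}}/\beta$ for $k\le q$, and $\varepsilon_{q+1}=0$. For $1\le k\le q+1$,
$$\varepsilon_k\le\varepsilon_{k-1}/3,\qquad\varepsilon_k^2\le\varepsilon_{k-1}/\beta.\tag{8}$$

**The reference rule.** Take a tree with depths $0,\dots,q+1$. Nodes of depth at most $q-p$ have one child. All other internal nodes have an *upper* and a *lower* child.

Each node $v$ has a size and a value $x_v$. The root has size $m$ and value $1/2$. An only child inherits both. If $v$ has depth $k$, size $s$ and two children, then:

- its upper child has size $\lfloor s/2\rfloor$ and value $x_v$;
- its lower child has size $\lceil s/2\rceil$ and value $x_v-\varepsilon_k$.

All sizes are positive because $2^p\le m$. They sum to $K$, so there are at most $K$ nodes. The *target* of a node $v$ of depth $k$ is $\nu_v=x_v+\varepsilon_k\in[\frac14,\frac34]$.

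Initially all indices sit at the root. The game has one *round* for each node, in depth-first preorder with upper children first. When an index sitting at $v$ is chosen during round $v$, it *moves* as follows.

- If $v$ has one child, the index goes to that child.
- If $v$ has two children, the index goes to the upper child if that child is not yet filled to its size, and to the lower child otherwise.
- If $v$ is a leaf, the index dies.

Indices sitting elsewhere do not move. The mean of a draw is the value of the node where its index sits after any move, or zero if the index is dead. Round $v$ ends when $v$ is empty. Let $P_0$ be the resulting law.

**The rounds cannot all be completed.** Completing them takes $K$ moves. Consecutive moves within a round use different indices. So do consecutive moves across the end of a leaf round. The same is true at the end of a branching round, because the last index goes to the lower child and the next round belongs to the upper child.

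The only possible exceptions are the ends of the $q-p+1$ rounds whose node has one child. Completion therefore requires at least
$$K-1-(q-p+1)=(m-1)(q+2)+p$$
switches, which (7) forbids.

**Losses.** Define the *loss* of draw $n$ in round $v$ as $\nu_v-\theta_n$. If its index is dead after any move, the loss is at least $1/4$. Otherwise the index sits at a node $u$ of some depth $k\ge1$, and we claim that
$$\text{the loss is at least }\varepsilon_{k-1}/2.\tag{9}$$

If $u$ is a child of $v$, the loss is at least $\varepsilon_{k-1}$. If not, $u$ is the lower child of an ancestor $w$ of $v$, and $v$ lies in the upper subtree of $w$. Then $x_u=x_w-\varepsilon_{k-1}$, while (8) gives
$$\nu_v\ge x_w-\sum_{l\ge k}\varepsilon_l\ge x_w-\varepsilon_{k-1}/2.$$
This proves (9). In particular, every loss lies in $[\varepsilon_q/2,1]$.

**Some round fails.** A round other than the last *fails* if, after some draw, it is unfinished and its total loss is at least $D-1$. The last round fails if it is in progress after draw $N$.

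Up to the first failure or the start of the last round, whichever comes first, each round has loss at most $D$. This period therefore takes at most $2KD/\varepsilon_q=N/64$ draws. Since the rounds cannot all be completed, some round fails. If the first to fail is the last round, it contains at least $N/2$ draws. They all have mean zero, so its loss is at least $N/8$.

Let $A_{v,j}$ be the event that round $v$ is the first to fail and that $j$ still sits at $v$ at that time. These events cover all outcomes, and there are at most $K^2$ of them. Fix $(v,j)$ with $P_0(A_{v,j})\ge K^{-2}$.

**The neglected index may be honest.** On $A_{v,j}$, all draws of $j$ up to the failure occurred in earlier rounds. The mean of each was $x_u$ for a node $u$ on the path from the root to $v$, of some depth $k\ge1$. By (8), $|x_u-\nu_v|\le2\varepsilon_k$. By (8) and (9),
$$(x_u-\nu_v)^2\le\frac{4\varepsilon_{k-1}}\beta\le\frac8\beta\cdot(\text{loss of that draw}).$$
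The earlier rounds have total loss at most $KD$, so these squares sum to at most $8KD/\beta=1/16$.

Let $P_1$ be the law under the $(j,\nu_v)$-honest rule obtained by giving $j$ the mean $\nu_v$ always. Rounds are defined as before. Lemma 5 gives $P_1(A_{v,j})\ge\rho$.

Under $P_1$, every draw in round $v$ has mean at most $\nu_v$. Whether a draw belongs to round $v$ is known before it is made, so in expectation we may replace its reward by its mean. On $A_{v,j}$, the means in round $v$ up to the failure are unchanged. The expected regret within round $v$ is therefore at least $\rho(D-1)$, and at least $\rho N/8$ if $v$ is the last round. Both are at least $\rho D/2$. Since a round is a window, this proves (ii).

For (i) we must also count the other rounds. Here $p=1$, so every node except the last has value $1/2$. If $v$ is not last, then $\nu_v\ge1/2$ and no draw has mean above $\nu_v$. If $v$ is last, no mean exceeds $\nu_v+\varepsilon_0$, and the expected regret is at least
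$$\rho N/8-\varepsilon_0N=\rho N/16\ge\rho D/2.$$
This proves (i).

**Proof of (iii).** The case $m=2$ follows from (i), so let $m\ge3$. Now put $z=(N/(2m))^{\alpha_q}$. It suffices to force expected regret $(q+2)^{-O(1)}mz$. If $z^{2^{-q}}<3$, then $mz\le\sqrt{3mN/2}$ and the classical bound applies.

Otherwise set $t_0=0$, $t_{q+2}=N$, and $t_k=\lfloor mz^{2-2^{1-k}}\rfloor$ for $1\le k\le q+1$. Then $t_{q+1}=\lfloor N/2\rfloor$. For $k\le q$, the window $(t_k,t_{k+1}]$ has length at least $\frac12mz^{2-2^{-k}}$. Let $P_0$ give all indices mean $1/2$ up to draw $t_{q+1}$ and mean zero afterwards.

One of the $q+2$ windows contains at most $S_q/(q+2)$ switches. The number of indices absent from that window is at least
$$m-1-\frac{S_q}{q+2}=\frac{m-2}{q+2}\ge\frac m{3(q+2)}=:\eta.$$
If the window is $(t_k,t_{k+1}]$, at least $\eta/2$ of these indices were drawn at most $2t_k/\eta$ times before it. By averaging, there is a fixed pair $(k,j)$ for which both properties hold with $P_0$-probability at least $1/(6(q+2)^2)$.

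Give $j$ the constant mean $\nu=\frac12+\varepsilon$, where
$$\varepsilon=\frac{z^{-(1-2^{-k})}}{10\sqrt{q+2}}\quad\text{if }k\le q,\qquad\varepsilon=0\quad\text{if }k=q+1.$$
Since $2t_k\varepsilon^2/\eta\le0.06$, Lemma 5 applies with $\tau=t_{k+1}$. The event keeps probability at least $1/(72(q+2)^4)$.

On this event, $\sum(\nu-\theta_n)$ over the window is at least $mz/(20\sqrt{q+2})$ if $k\le q$, and at least $N/4\ge mz/2$ if $k=q+1$. No draw anywhere has mean above $\nu$. This proves (iii). ∎

Taking $\delta=1/T$ in Theorems 1 and 2 gives the characterization announced in the introduction.

**Corollary 1.** Fix $m$ and $S$. Let $q$ be the largest positive integer with $S_q\le S$, or zero if there is none. For all sufficiently large $T/(H+1)$, the minimax expected regret with budget $S$ is
$$\widetilde\Theta\big((H+1)^{1-\alpha_q}\,T^{\alpha_q}\big).$$
The same holds for window regret with $S_q^{\rm w}$ in place of $S_q$.

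In particular, sublinear regret requires exactly $2m-1$ switches, whereas $m$ suffice in a stochastic bandit. At $S=S_q$, Theorem 3(iii) shows that the dependence on $m$ in Theorem 1 is also optimal. The lower bound loses only a polynomial in $q$. For fixed $m$ and $H$, it follows that $(1+o(1))(m-1)\log_2\log T$ switches are necessary and sufficient for regret $\widetilde O(\sqrt T)$.

The two thresholds differ whenever $m\ge4$ and $q\ge2$. In that range, every rate-optimal learner with budget $S_q$ has an instance where its expected window regret is polynomially larger than its expected total regret. Offsetting losses against gains, as Algorithm 1 does, is then unavoidable.

## 5 Computational Complexity

Algorithm 1 stores $O(m+q)$ numbers. Only one interval changes during an episode, so each step costs $O(1)$ operations in addition to evaluating the current policy. Selection costs $O(m)$ per episode, and $O(m^2q)$ in total. Algorithm 2 additionally sorts at most $m$ intervals at each depth. Neither algorithm stores any information about states or actions.

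## 6 Related Work

Our model comes from Azar, Lazaric and Brunskill [4], who followed earlier work on policy selection by Talvitie and Singh [14]. Optimistic selection, the martingale built from the bias, and the removal of policies that contradict their record all come from [4]. Mazumdar et al. [10] study expert policies that each induce an irreducible aperiodic chain. Hira et al. [9] obtain logarithmic regret for Markovian bandits with hidden states, given a uniform span bound. To our knowledge, optimal regret under a switching budget has not been determined when only the best policy is regular.

The closest result is that of Simchi-Levi and Xu [13]. We borrow their device of carrying the last arm of one round into the next, and our lower bound develops their argument based on cover times. The grid (1), its exponents, and the $\log\log T$ scale are familiar from batched and low-switching bandits [6, 7, 11]. The proof of Theorem 3(iii) follows the fixed-window arguments of that literature, with an added window in which the rewards collapse. The new ingredients are the credit rule with its counting argument, and the branching construction that produces $\lfloor\log_2m\rfloor$.

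Surplus reward has been used for other purposes. Conservative bandits spend gains over a baseline on exploration [15], and corralling uses negative regret to stabilize a collection of learners [1]. Window regret is a version of adaptive regret [8] with a fixed benchmark. Low switching has also been studied in episodic tabular MDPs [5, 12], where the bounds grow with the numbers of states and actions.

## 7 Future Work and Conclusion

Our bounds leave logarithmic factors open. They also leave a polynomial gap in $m$ for window regret, and for regret at budgets strictly between two thresholds. A further question concerns a known intermediate bound on the spans of the suboptimal policies. The bandit thresholds suffice when these spans are at most $H$, while our lower bounds use spans of order up to $T$. We have not determined the rates in between.

In summary, assuming nothing about the other policies' spans costs exactly $m-1$ switches at every regret exponent $\alpha_q$ with $q\ge1$. Requiring the guarantee on every window costs exactly $\min\{q,\lfloor\log_2m\rfloor\}-1$ more.
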